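\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Quadratically many growth optima\\ for linear processes with affine control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a growth-fragmentation process $\dot x=(G+\al(t)F)x$ with $n$ polymer sizes and binary fragmentation of intensity $\al$. For $n=3$, Calvez and Gabriel proved that the Perron eigenvalue of $G+\al F$ has at most one local maximum in $\al$. We show that the largest possible number of local maxima has order $n^2$. It is at most $n(n-1)/2$, and for $n\ge9$ it is at least $\lfloor\frac{n+3}{12}\rfloor\lfloor\frac{n+3}{8}\rfloor$. Our examples use a non-uniform fragmentation kernel and widely separated rates. Their peaks exceed the neighbouring valleys by any prescribed factor, even for time-dependent controls confined to intervals $[a,\rho a]$ with $\rho$ prescribed. For the uniform kernel, unimodality already fails at $n=4$, and the largest number of global maximizers is exactly $\lfloor (n-1)/2\rfloor$. For general irreducible positive systems with a fixed number $d$ of affine controls, the largest number of nondegenerate local maxima has order $n^{d+1}$.
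\end{abstract}

\section{Introduction}

We study how the long-time growth of the $n$-dimensional system
\begin{equation}\label{eq:syst}
\left\{\begin{array}{l}
\dot x_\al(t)=(G+\al(t)F)\,x_\al(t)\,,\vspace{1mm}\\
x_\al(0)=x\in(\R_+)^n\setminus\{0\}\,,
\end{array}\right.
\end{equation}
depends on the level of the control $\al>0$. The matrices $G$ and $F$ are Metzler: their off-diagonal entries are nonnegative. Given a positive vector $m$, growth is measured by
\[ r_\al(T,x)=\frac1T\log\la m,x_\al(T)\ra\,. \]
When $G+\al F$ is irreducible, Calvez and Gabriel \cite{CG} attach three eigenvalues to \eqref{eq:syst}. The limit of $r_\al(T,x)$ as $T\to+\infty$ is the Perron eigenvalue $\lb_P(\al)$ for a constant control, and the Floquet eigenvalue $\lb_F(\al)$ for a periodic one. The supremum of $r_\al(T,x)$ over measurable controls with values in a compact interval $I\subset(0,+\infty)$ converges to the Hamilton-Jacobi eigenvalue $\lb_{HJ}(I)$. This last limit was obtained in \cite{CG} for $n=3$ under additional hypotheses, and in \cite{CGG} in general.

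The analysis of \cite{CG} is organized around the best constant control. For their growth-fragmentation model with three sizes, it is easy to locate: $\lb_P$ either increases, or increases and then decreases \cite[Proposition 2.1]{CG}. We ask how much of this survives with $n$ sizes. Let $N_{\max}(n)$ be the largest number of local maxima of $\lb_P$ among the models \eqref{eq:model} below. We prove that
\begin{equation}\label{eq:main}
\Big\lfloor\frac{n+3}{12}\Big\rfloor\Big\lfloor\frac{n+3}{8}\Big\rfloor\ \le\ N_{\max}(n)\ \le\ \frac{n(n-1)}2\qquad(n\ge9)\,.
\end{equation}
The upper bound is B\'ezout's theorem, and the lower bound is the main result. One could have expected a linear answer, since $\lb_P$ takes each value at most $n-1$ times. The oscillations are not removed by letting the control vary in time. For any prescribed $\rho>1$, we can make all three eigenvalues, optimized over controls with values in $[a,\rho a]$, rise and fall quadratically many times as $a$ increases.

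\subsubsection*{Motivations and running example}

In the amplification protocol PMCA, protein polymers lengthen by capturing monomers and are broken by ultrasound of intensity $\al$, see \cite{CG,CGS}. Let $x_i$ be the density of polymers of size $i$, and let $(\un_i)$ be the canonical basis of $\R^n$. A polymer of size $i$ becomes one of size $i+1$ at rate $\tau_i$. A polymer of size $j+k$ splits into sizes $j$ and $k$ at rate $\al\beta_{j,k}$. Thus
\begin{equation}\label{eq:model}
G=\sum_{i=1}^{n-1}\tau_i\,(\un_{i+1}-\un_i)\un_i^T\,,\qquad
F=\sum_{\substack{1\le j\le k\\ j+k\le n}}\beta_{j,k}\,(\un_j+\un_k-\un_{j+k})\un_{j+k}^T\,.
\end{equation}
With $m=(1\ 2\ \cdots\ n)^T$, conservation of mass by fragmentation reads $m^TF=0$. For $n=3$ this is exactly the running example of \cite{CG}.

For the continuous growth-fragmentation equation, Calvez, Doumic and Gabriel \cite{CDG} showed that $\lb_P$ need not be monotone, by determining its behaviour as $\al\to0$ and $\al\to+\infty$. Sufficient conditions for monotone dependence on a parameter are given in \cite{CCF}. The works \cite{CGG,CGS} study whether oscillating controls can beat the best constant one. None of these results estimates the number of optima in terms of the dimension.

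The same question can be asked for any line of Metzler matrices. The Perron eigenvalue is convex when only the diagonal varies \cite{Cohen}, and it is unimodal between a nonnegative matrix and its transpose \cite{Levinger}. We know of no earlier superlinear lower bound for the number of its local maxima, even without the structure \eqref{eq:model}.

\subsubsection*{Main assumptions}

By a \emph{model} we mean a pair \eqref{eq:model}, with $n\ge3$, which satisfies the following condition.
\begin{description}
\item[(A1)] All the rates $\tau_i$ and $\beta_{j,k}$ are positive.
\end{description}
Then $G+\al F$ is irreducible for $\al>0$. Its Perron eigenvalue is simple, hence analytic in $\al$, and has a positive right eigenvector $e_\al$. We have $\lb_P(\al)\la m,e_\al\ra=\la m,Ge_\al\ra>0$, while $\lb_P(0^+)=0$. In particular $\lb_P$ is positive and not constant.

The next condition is used only where it is stated.
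\begin{description}
\item[(A2)] The kernel is uniform: each of the $i-1$ bonds of a polymer of size $i$ breaks at the same rate $\al\beta_i/(i-1)$. Equivalently, $F_{ii}=-\beta_i$ and $F_{ji}=2\beta_i/(i-1)$ for $1\le j<i\le n$.
\end{description}
It is automatic for $n=3$.

\bigskip

In Section \ref{sec:perron} we prove the upper bounds, and we determine the possible sets of global maximizers. In Section \ref{sec:quad} we prove the quadratic lower bound, and deduce the sharp order for general positive systems with several controls. In Section \ref{sec:persp} we show that $\lb_P$ can approximate any continuous nonnegative function on a compact interval when $n$ is large, and we list some open questions.

\section{Counting the optimal constant controls}\label{sec:perron}

We start with the constraints that come from the degree of the characteristic polynomial.

\begin{proposition}\label{prop:upper}
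Let $G,F$ be real $n\times n$ matrices such that $G+\al F$ is Metzler and irreducible for $\al$ in an open interval. Assume that $\lb_P$ is not constant on this interval.
\begin{enumerate}[(i)]
\item The function $\lb_P$ has at most $n(n-1)/2$ local maxima.
\item If $F$ is singular, then $\lb_P$ takes each value at most $n-1$ times, and it has at most $\lfloor(n-1)/2\rfloor$ global maximizers.
\end{enumerate}
\end{proposition}

\begin{proof}
The polynomial $P(\al,\lb)=\det(\lb\,\Id-G-\al F)$ has total degree $n$. By analyticity, one of its irreducible factors $P_1\in\R[\al,\lb]$ vanishes on the whole graph of $\lb_P$. Differentiating the identity $P_1(\al,\lb_P(\al))=0$, we see that each critical point of $\lb_P$ gives a common zero of $P_1$ and $\partial_\al P_1$.

\emph{(i)} The polynomial $\partial_\al P_1$ is nonzero because $\lb_P$ is not constant. Its degree is smaller than that of $P_1$, so the two are coprime. By B\'ezout's theorem there are at most $n(n-1)$ critical points. Consecutive local maxima are separated by a local minimum, and $n(n-1)$ is even, whence the bound.

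\emph{(ii)} If $\det F=0$, then $P$, and therefore $P_1$, has degree at most $n-1$ in $\al$. For each $\lb_0$ the polynomial $P_1(\cdot,\lb_0)$ is nonzero, since otherwise $P_1$ would be proportional to $\lb-\lb_0$. Each solution of $\lb_P(\al)=\lb_0$ is a root of this polynomial, and it is a multiple root if it is a critical point.
\end{proof}

Part (ii) applies to every model, since $m^TF=0$. It cannot be improved, even for the uniform kernel.

\begin{proposition}\label{prop:uniform}
Let $n\ge3$, and let $S$ be a real polynomial of degree at most $n-1$ with $S(0)>0$. There is a model with $n$ sizes which satisfies {\bf (A2)} and
\[ \forall\al>0\qquad \sign\big(1-\lb_P(\al)\big)=\sign S(\al)\,. \]
\end{proposition}

The choice $S=\prod_{l=1}^k(\al-\al_l)^2$ shows that any set of $k$ positive numbers, with $1\le k\le(n-1)/2$, is the set of best constant controls of such a model. So there is at most one best constant control for $n\le4$, and there can be two for $n=5$. The choice $S=(1-\al)(2-\al)(3-\al)$ shows that the alternative of \cite[Proposition 2.1]{CG} fails for $n=4$.

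\begin{proof}
We perturb the case $\tau_i=i$, $\beta_n=+\infty$, in which the mass grows at rate $1$ for every $\al$. Fix $\beta_2,\dots,\beta_{n-1}>0$ and put $\beta_1=0$. Our unknowns are $t_i=1/\tau_i$ for $i<n$, and $t_n=1/\beta_n$. For $t\in\R^n$, define polynomials in $\al$ by $\phi_1=1$, $D_1=0$ and
\begin{equation}\label{eq:rec}
\phi_{i+1}=(1+t_i)\phi_i+\al\beta_it_iD_i\,,\qquad D_{i+1}=\phi_{i+1}-\frac2i\sum_{j\le i}\phi_j\qquad(1\le i<n)\,.
\end{equation}
The polynomial $\Pi_t=t_n\phi_n+\al D_n$ has degree at most $n-1$. When all the $t_i$ are positive, these definitions say that
\begin{equation}\label{eq:residual}
\phi^T(G+\al F-\Id)=-\beta_n\Pi_t(\al)\,\un_n^T\,.
\end{equation}

At $t^0=(1,\frac12,\dots,\frac1{n-1},0)$ we have $\phi_i=i$, $D_i=0$ and $\Pi_{t^0}=0$. We claim that the differential of $t\mapsto\Pi_t$ is invertible there. First, $\partial_{t_n}\Pi=n$. Next let $k<n$, and denote by a dot the derivative in $t_k$ at $t^0$. Then $\dot\phi_i=0$ for $i\le k$, $\dot\phi_{k+1}=k$, and
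\[ \dot\phi_{i+1}=\Big(1+\frac1i\Big)\dot\phi_i+\frac{\al\beta_i}{i}\dot D_i\qquad(k<i<n)\,. \]
By induction, $\dot\phi_i$ and $\dot D_i$ have degree exactly $i-k-1$ for $i>k$. Hence $\partial_{t_k}\Pi=\al\dot D_n$ has degree exactly $n-k$. The $n$ partial derivatives have degrees $0,1,\dots,n-1$, which proves the claim.

By the inverse function theorem, for small $\eps>0$ there is $t$ close to $t^0$ with $\Pi_t=\eps S$. Let $A>0$ be larger than all real roots of $S$. For $\eps$ small enough, $t_1,\dots,t_{n-1}$ are positive and all the $\phi_i$ are positive on $[0,A]$. Then $t_n=\eps S(0)/\phi_n(0)$ is positive too, so $t$ defines a model. Multiplying \eqref{eq:residual} by $e_\al$ gives
\[ (1-\lb_P(\al))\la\phi,e_\al\ra=\eps\beta_nS(\al)\,(e_\al)_n\,, \]
which is the result on $(0,A]$.

If $\lb_P(\al)=1$, the left Perron eigenvector with first coordinate $1$ obeys \eqref{eq:rec}, so $S(\al)=0$ by \eqref{eq:residual}. Thus neither $1-\lb_P$ nor $S$ vanishes on $[A,+\infty)$, and their signs agree there as well.
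\end{proof}

\section{Quadratic oscillation of the three eigenvalues}\label{sec:quad}

By Proposition \ref{prop:upper}(ii), a quadratic number of peaks must be spread over at least a constant times $n$ different heights. We shall build a group of about $n/12$ peaks, together with a mechanism which repeats the whole group about $n/8$ times, each time at a lower height.

\subsection{Reduction to constant controls and to blocks of sizes}

To deal with time-dependent controls, we let the intensity depend on the size instead. For $\va=(\al_1,\dots,\al_n)\in(0,+\infty)^n$, let $\lb(\va)$ be the Perron eigenvalue of $G+F\diag(\va)$. For a compact interval $I\subset(0,+\infty)$, put
\[ \lb^-(I)=\min_{\va\in I^n}\lb(\va)\,,\qquad \lb^+(I)=\max_{\va\in I^n}\lb(\va)\,. \]
The next lemma is the classical argument for families of matrices whose columns are chosen independently, see \cite{BN} for its discrete-time form.

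\begin{lemma}\label{lem:window}
For every model and every measurable control with values in $I$,
\[ \lb^-(I)\le\liminf_{T\to+\infty}r_\al(T,x)\le\lb_{HJ}(I)\le\lb^+(I)\,. \]
\end{lemma}

\begin{proof}
Let $\va$ attain $\lb^+=\lb^+(I)$, with left eigenvector $\phi>0$. We claim that $\phi^T(G+sF)\le\lb^+\phi^T$ for all $s\in I$. Suppose this fails in coordinate $i$ for some $s$. Replacing $\al_i$ by $s$ changes only the $i$th column. The new matrix $M$ thus satisfies $\phi^TM\ge\lb^+\phi^T$, with one strict inequality. Multiplying by the positive right eigenvector of $M$, we find that its Perron eigenvalue exceeds $\lb^+$, a contradiction.

It follows that $\la\phi,x_\al(T)\ra\le e^{\lb^+T}\la\phi,x\ra$ for all controls with values in $I$. Since $\phi$ and $m$ are positive, this gives the last inequality. The first one is proved in the same way with a minimizer, and the middle one holds by definition.
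\end{proof}

We now introduce two time scales. Divide $\{2,\dots,n\}$ into intervals $B_1,\dots,B_r$, called \emph{blocks}. Whenever $i$ and $i+1$ lie in the same block, choose $u_i>0$ and $v_i\ge0$. They define the \emph{fast rates}
\[ \tau_i=Ku_i\,,\qquad\beta_{1,i}=Kv_i\,,\qquad K\gg1\,. \]
So within a block, a polymer quickly gains one unit by growth, or loses one unit by fragmentation. Given $\va$, its equilibrium distribution $\pi$ is the unique solution of
\begin{equation}\label{eq:balance}
u_i\pi_i=\al_{i+1}v_i\,\pi_{i+1}\quad(i,i+1\text{ in the same block})\,,\qquad\sum_{i\in B_k}\pi_i=1\quad(1\le k\le r)\,.
\end{equation}

Choose also nonnegative \emph{slow rates}, independent of $K$, with $\tau_1=0$. Let $G^0,F^0$ be the corresponding matrices \eqref{eq:model}. The \emph{reduced matrix} is the $r\times r$ matrix
\[ \overline M_{kl}(\va)=\sum_{i\in B_k}\sum_{j\in B_l}\big(G^0_{ij}+\al_jF^0_{ij}\big)\pi_j\,. \]
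We denote by $\overline\lb(\va)$ the largest real part of its eigenvalues.

\begin{lemma}\label{lem:blocks}
Fix blocks, numbers $u_i,v_i$ and slow rates as above. For every compact set $E\subset(0,+\infty)^n$ and every $\eps>0$, there is a model with $n$ sizes such that
\[ \forall\va\in E\qquad\big|\lb(\va)-\max\{0,\overline\lb(\va)\}\big|\le\eps\,. \]
\end{lemma}

This is an instance of the perturbation theory of a semisimple eigenvalue \cite[Chapter II]{Kato}. We give the proof in Appendix \ref{app:blocks}.

\subsection{Notations and statement of the result}

Given $\rho>1$, a \emph{window} is an interval $[a,\rho a]$ with $a>0$. We write $J<I$ when $\max J<\min I$.

\begin{theorem}[Quadratically many peaks]\label{th:main}
Let $n\ge9$, $\rho>1$, $R>1$, and $N=\lfloor\frac{n+3}{12}\rfloor\lfloor\frac{n+3}{8}\rfloor$. There exist windows
\[ J_1<I_1<J_2<\dots<J_N<I_N<J_{N+1} \]
and a nonempty open set of models with $n$ sizes for which
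\begin{equation}\label{eq:sep}
\lb^-(I_\nu)>R\,\max\big\{\lb^+(J_\nu),\lb^+(J_{\nu+1})\big\}\qquad(1\le\nu\le N)\,.
\end{equation}
In particular, $\lb_P$ has at least $N$ strict local maxima. Moreover, every measurable control with values in $I_\nu$ satisfies
\[ \liminf_{T\to+\infty}r_\al(T,x)>R\,\max\big\{\lb_{HJ}(J_\nu),\lb_{HJ}(J_{\nu+1})\big\}\,. \]
\end{theorem}

Together with Proposition \ref{prop:upper}, this proves \eqref{eq:main}. Adding a large multiple of the identity shows that the spectral radius can also have $N$ strict local maxima along a segment of nonnegative $n\times n$ matrices.

Controls with several degrees of freedom are proposed as an extension in \cite[Section 4]{CG}. For these we obtain the sharp order among general positive systems, without requiring the structure \eqref{eq:model}.

\begin{corollary}\label{cor:multi}
Let $d\ge1$. Consider families $G+\al_1F_1+\dots+\al_dF_d$ of $n\times n$ matrices which are Metzler and irreducible for all parameters in $(0,+\infty)^d$. The Perron eigenvalue of such a family has at most $n(n-1)^d$ nondegenerate local maxima. For every $n\ge9d$, some family has at least $c_d\,n^{d+1}$ of them, where $c_d>0$ depends only on $d$.
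\end{corollary}

\subsection{Proof of Theorem \ref{th:main}}

The construction uses $p$ small blocks followed by one large block. Long polymers release short fragments at a rate proportional to $\al$. A fragment must grow through the remaining small blocks before it can release fragments in turn, and it leaves each of them at a rate proportional to $\al^{-2}$. This competition gives one peak per small block.

In the large block, the typical length drops by four units whenever $\al$ crosses one of $q-1$ thresholds, and each new length is much harder to break. We tune these drops so that the reduced matrix returns to its initial shape, up to a change of time unit. The $p$ peaks then occur again.

All rates are powers of a large parameter $L$, as in the max-algebraic study of Perron eigenvalues \cite{ABG}. The notations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $n$ and $\rho$.

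\paragraph{Step 1- Choice of the blocks and of the rates.}
Let $L>\rho$, and put
\[ p=\Big\lfloor\frac{n+3}{12}\Big\rfloor\,,\qquad q=\Big\lfloor\frac{n+3}{8}\Big\rfloor\,,\qquad w=3p+2\,,\qquad s_h=n-4h\quad(0\le h<q)\,. \]
Since $6p+4q\le n+3$, we have $s_{q-1}\ge6p+1$. The blocks are
\[ B_k=\{3k-1,3k,3k+1\}\quad(1\le k\le p)\,,\qquad B_{p+1}=\{3p+2,\dots,n\}\,. \]
In the small blocks we take $u_i=v_i=1$. In the large block we take
\[ (u_i,v_i)=\begin{cases}(1,0)&\text{if }3p+2\le i<s_{q-1}\,,\\ \big(L^{(4h-3)w},1\big)&\text{if }s_h\le i<s_{h-1}\,,\quad1\le h<q\,.\end{cases} \]
The only nonzero slow rates are
\[ \tau_{3k+1}=L^{6k}\,,\qquad\beta_{3k-1,\,s_h-3k+1}=L^{-12wh-3k}\qquad(1\le k\le p\,,\ 0\le h<q)\,. \]
The first one moves a polymer from $B_k$ to $B_{k+1}$. The second one splits a polymer of size $s_h$. Its short fragment lies in $B_k$. Its long fragment stays in $B_{p+1}$, because $s_h-3k+1\ge3p+2$.

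Consequently, the reduced system $\dot y=\overline M(\va)y$ is
\[ \dot y_k=-\gamma_ky_k+\gamma_{k-1}y_{k-1}+b_ky_{p+1}\quad(1\le k\le p)\,,\qquad\dot y_{p+1}=\gamma_py_p\,, \]
where the term $\gamma_0y_0$ is absent, and
\begin{equation}\label{eq:gb}
\gamma_k=L^{6k}\pi_{3k+1}\,,\qquad b_k=L^{-3k}\sum_{h=0}^{q-1}\al_{s_h}L^{-12wh}\pi_{s_h}\,.
\end{equation}
These numbers are positive. The equation
\begin{equation}\label{eq:lotka}
z=\sum_{k=1}^pb_k\prod_{j=k}^p\frac{\gamma_j}{\gamma_j+z}
\end{equation}
has a unique positive root, since its right-hand side is positive and decreasing on $\R_+$. For this root, $\psi_k=\prod_{j=k}^p\gamma_j/(\gamma_j+z)$ and $\psi_{p+1}=1$ define a positive left eigenvector of the Metzler matrix $\overline M(\va)$. Hence the root is $\overline\lb(\va)$.

\paragraph{Step 2- The reduced system repeats itself.}
For $0\le l<q$ and $0\le\xi\le w$, define
\[ W(l,\xi)=\big[L^{4wl+\xi},\,\rho L^{4wl+\xi}\big]\,,\qquad\Lambda_l=L^{-8wl}\,. \]

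\begin{lemma}\label{lem:repeat}
For $\va\in W(l,\xi)^n$ and $1\le k\le p$, we have
\[ b_k\asymp\Lambda_l\,L^{\xi-3k}\,,\qquad\gamma_k\asymp\Lambda_l\,L^{-2(\xi-3k)}\,. \]
\end{lemma}

The point is that $l$ appears only through the common factor $\Lambda_l$.

\begin{proof}
In the block $B_k$, the relations \eqref{eq:balance} read $\pi_{3k}=\pi_{3k-1}/\al_{3k}$ and $\pi_{3k+1}=\pi_{3k}/\al_{3k+1}$. All the $\al_i$ are at least $1$, so $\frac13\le\pi_{3k-1}\le1$. Therefore $\pi_{3k+1}\asymp L^{-8wl-2\xi}$, which gives the estimate of $\gamma_k$.

In the large block, $\pi_i=0$ for $i<s_{q-1}$. For $s_h\le i<s_{h-1}$ we have
\[ \frac{\pi_{i+1}}{\pi_i}=\frac{u_i}{\al_{i+1}}\asymp L^{4(h-l)w-3w-\xi}\,. \]
If $h>l$, that is below the size $s_l$, the exponent is at least $w-\xi\ge0$. If $h\le l$, that is from $s_l$ upwards, it is at most $-3w$. Hence $\pi_i\lesssim\pi_{s_l}$ throughout the block, and $\pi_{s_l}\asymp1$.

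For $h<l$ there are $4(l-h)$ steps from $s_l$ up to $s_h$, so $\pi_{s_h}\lesssim L^{-12w(l-h)}$. For $h>l$ we simply use $\pi_{s_h}\le1$. In both cases $L^{-12wh}\pi_{s_h}\lesssim L^{-12wl}$, and the term $h=l$ has exactly this order. By \eqref{eq:gb},
\[ b_k\asymp L^{-3k}\,L^{4wl+\xi}\,L^{-12wl}=\Lambda_lL^{\xi-3k}\,.\qedhere \]
\end{proof}

\paragraph{Step 3- Lower bound on the peaks.}
Let $1\le k\le p$ and $\va\in W(l,3k)^n$. By Lemma \ref{lem:repeat}, there is $c_0=c_0(n,\rho)>0$ such that $b_k\ge c_0\Lambda_l$, and $\gamma_j\ge c_0\Lambda_l$ for all $j\ge k$. If $\overline\lb(\va)\le c_0\Lambda_l$, each factor in the $k$th product of \eqref{eq:lotka} is at least $1/2$, so that $\overline\lb(\va)\ge2^{-p}b_k$. In all cases,
\begin{equation}\label{eq:peak}
\overline\lb(\va)\ge c\,\Lambda_l\,,\qquad c=2^{-p}c_0\,.
\end{equation}

\paragraph{Step 4- Upper bound in the valleys.}
Let $1\le k\le p+1$ and $\va\in W(l,3k-1)^n$. Note that $3k-1\le w$. Now every small block either receives few fragments or lets them out slowly. Indeed, Lemma \ref{lem:repeat} gives
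\[ b_j\lesssim\frac{\Lambda_l}{L}\quad(j\ge k)\,,\qquad b_j\gamma_j\asymp\Lambda_l^2L^{3j-3k+1}\le\frac{\Lambda_l^2}{L^2}\quad(j<k)\,. \]
In \eqref{eq:lotka}, bound the product which multiplies $b_j$ by $1$ if $j\ge k$, and by $\gamma_j/z$ if $j<k$. For $z=\overline\lb(\va)$ we get
\[ z\lesssim\frac{\Lambda_l}{L}+\frac1z\,\frac{\Lambda_l^2}{L^2}\,. \]
Thus there is $C=C(n,\rho)$ such that
\begin{equation}\label{eq:valley}
\overline\lb(\va)\le C\,\frac{\Lambda_l}{L}\,.
\end{equation}

\paragraph{Step 5- Conclusion.}
Fix $L>\max\{\rho,RC/c\}$. We have $N=pq$. For $\nu=lp+k$ with $0\le l<q$ and $1\le k\le p$, put
\[ J_\nu=W(l,3k-1)\,,\qquad I_\nu=W(l,3k)\,, \]
and let $J_{N+1}=W(q-1,3p+2)$. The left endpoints are distinct integer powers of $L>\rho$, so the windows are disjoint, and they come in the required order.

The two neighbours of $I_\nu$ are windows of the kind treated in Step 4, with first index $l$ or $l+1$. Since $\Lambda_{l+1}\le\Lambda_l$, the estimates \eqref{eq:peak} and \eqref{eq:valley} yield
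\[ \min_{I_\nu^n}\overline\lb\ \ge\ c\Lambda_l\ >\ RC\frac{\Lambda_l}{L}\ \ge\ R\max_{J_\nu^n\cup J_{\nu+1}^n}\overline\lb\,. \]
Apply Lemma \ref{lem:blocks} on the union of all these cubes. For small $\eps$ it provides a model satisfying \eqref{eq:sep}. The numbers $\lb^\pm$ depend continuously on the rates, so these finitely many strict inequalities hold on an open set of models.

By \eqref{eq:sep}, the maximum of $\lb_P$ over $[\max J_\nu,\min J_{\nu+1}]$ is attained in the interior. This gives $N$ distinct local maxima, which are strict because $\lb_P$ is analytic and not constant. The statement on measurable controls follows from Lemma \ref{lem:window}. \qed

\subsection{Proof of Corollary \ref{cor:multi}}

Let $P(\al_1,\dots,\al_d,\lb)$ be the characteristic polynomial. A critical point of the Perron eigenvalue solves $P=\partial_{\al_1}P=\dots=\partial_{\al_d}P=0$. At this solution $\partial_\lb P\ne0$ and $D^2_\al P=-(\partial_\lb P)\,D^2\lb_P$. So a nondegenerate critical point is a nonsingular solution, and B\'ezout's theorem gives the upper bound.

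For the lower bound, call a compact interval a \emph{hill} of a function if the function is larger at some interior point than at both endpoints. Let $n'=\lfloor n/d\rfloor$ and $k=\lfloor(n'-1)/2\rfloor$. We use two models.
\begin{itemize}
\item By Theorem \ref{th:main}, there is a model $M(\al)=G+\al F$ with $n-(d-1)n'\ge n'$ sizes whose Perron eigenvalue has $N$ disjoint hills, with $N$ at least a constant times $n'^2$.
\item By Proposition \ref{prop:uniform}, there is a model $M'(\al)$ with $n'$ sizes whose Perron eigenvalue has maximum $1$, attained at exactly $k$ points.
\end{itemize}
For $\eta>0$, let $g(\al)>0$ be the $(1,1)$ entry of $((1+\eta)\Id-M'(\al))^{-1}$. As $\eta\to0$, it tends to $+\infty$ at these $k$ points and has a finite limit at every other point. Fix $\eta$ so that $g$ has $k$ disjoint hills.

Form the $n\times n$ matrix with diagonal blocks $M(\al_1)$ and $K(M'(\al_j)-(1+\eta)\Id)$, $2\le j\le d$. For each $j\ge2$, put $K\un_1\un_1^T$ in block position $(1,j)$ and $\theta\un_1\un_1^T$ in block position $(j,1)$, where $\theta>0$. The other blocks are zero. This family is affine, Metzler and irreducible. As $K\to+\infty$, the Schur complement argument of Appendix \ref{app:blocks} shows that its Perron eigenvalue converges locally uniformly to
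\[ \Phi(\al_1,\dots,\al_d)=f\Big(\al_1,\ \theta\sum_{j=2}^dg(\al_j)\Big)\,, \]
where $f(\al,s)$ is the Perron eigenvalue of $M(\al)+s\un_1\un_1^T$.

The function $f$ is strictly increasing in $s$. For small $s$, the $N$ hills of $f(\cdot,0)$ are hills of $f(\cdot,s)$. Take $\theta$ small, and consider the $Nk^{d-1}$ boxes formed by one of these hills and $d-1$ hills of $g$. At any boundary point of a box, $\Phi$ can be strictly increased within the box by moving one coordinate. So its maximum over the box exceeds its maximum over the boundary.

The same holds for the Perron eigenvalue when $K$ is large. It still holds after adding $\ell(\al_1,\dots,\al_d)\Id$ to the family, for a small linear form $\ell$. By Sard's theorem, $\ell$ can be chosen so that all critical points are nondegenerate. Each box then contains a nondegenerate local maximum, and $Nk^{d-1}\ge c_dn^{d+1}$. \qed

\section{Arbitrary profiles and perspectives}\label{sec:persp}

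In the simulations of \cite{CG}, the three optimized eigenvalues appear to coincide. Our last result shows that, up to an arbitrarily small error, this coincidence is compatible with any shape of $\lb_P$.

\begin{proposition}\label{prop:dense}
Let $0<a<A$, let $f:[a,A]\to\R_+$ be continuous, and let $\eps>0$. There is a model, with sufficiently many sizes, such that $|\lb_P-f|\le\eps$ on $[a,A]$ and
\[ \big|\lb_{HJ}(I)-\max_If\big|\le\eps\qquad\text{for every compact interval }I\subset[a,A]\,. \]
\end{proposition}

\begin{proof}
We adapt Bernstein's proof of the Weierstrass theorem. Choose a continuous $g:[0,1]\to\R_+$ with $g(\frac1{1+\al})=f(\al)$ on $[a,A]$. Take $n=k+3$ and the single block $\{2,\dots,n\}$. Put $(u_2,v_2)=(1,0)$ and, for $0\le j<k$,
\[ u_{3+j}=k-j\,,\qquad v_{3+j}=j+1\,,\qquad\beta_{2,j+2}=\frac{j+1}{k-j}\,g\Big(\frac jk\Big)\,. \]
The other slow rates vanish. Each slow splitting adds one polymer to the block, so \eqref{eq:balance} gives
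\[ \overline\lb(\va)=\sum_{j=0}^{k-1}\beta_{2,j+2}\,\al_{4+j}\pi_{4+j}=\sum_{j=0}^{k-1}g\Big(\frac jk\Big)\pi_{3+j}\,. \]

Let $I=[a',A']$ and $\va\in I^n$. We have $\pi_2=0$ and $\pi_{4+j}/\pi_{3+j}=(k-j)/((j+1)\al_{4+j})$. Comparing these ratios, we see that the law $(\pi_{3+j})_{0\le j\le k}$ lies stochastically between the binomial laws with parameters $(k,\frac1{1+A'})$ and $(k,\frac1{1+a'})$. By Chebyshev's inequality, the indices for which $j/k$ is at distance more than $\delta$ from $[\frac1{1+A'},\frac1{1+a'}]$ have total mass at most $1/(2k\delta^2)$. They include $j=k$ if $\delta<a/(1+a)$.

Since $g$ is uniformly continuous, we can choose $\delta$ small and then $k$ large, independently of $I$, so that
\[ \min_If-\frac\eps2\le\overline\lb(\va)\le\max_If+\frac\eps2\,. \]
Lemma \ref{lem:blocks}, with $E=[a,A]^n$, gives a model with $\min_If-\eps\le\lb^-(I)\le\lb^+(I)\le\max_If+\eps$ for all $I$. Taking $I$ to be a point proves the first assertion. The second follows from $\max_I\lb_P\le\lb_{HJ}(I)\le\lb^+(I)$.
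\end{proof}

We leave three questions open.
\begin{description}
\item[The uniform kernel.] The examples of Theorem \ref{th:main} do not satisfy {\bf (A2)}, because they rely on the fast loss of single units. Under {\bf (A2)}, we only know that the largest number of local maxima lies between $\lfloor(n-1)/2\rfloor$ and $n(n-1)/2$. Is it linear?
\item[The constant and the range.] The two sides of \eqref{eq:main} differ asymptotically by a factor $48$. Also, our peaks are spread over a very wide range of intensities. How many can a model have in a fixed interval $[a,A]$ with $a>0$?
\item[An upper bound for $\lb_{HJ}$.] Proposition \ref{prop:upper} limits the number of alternations of the strong type \eqref{eq:sep}. It says nothing about other oscillations of $a\mapsto\lb_{HJ}([a,\rho a])$. Is their number bounded in terms of $n$?
\end{description}

\section*{Appendix}

\appendix

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}

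Consider $G+F\diag(\va)$ for the sum of the slow and the fast rates. Its first column is zero, because $\tau_1=0$. Its spectrum therefore consists of $0$ and of the spectrum of the submatrix indexed by $\{2,\dots,n\}$. Write this submatrix as $H+KQ$, where $H$ comes from the slow rates.

The matrix $Q$ is block diagonal and Metzler, and its columns sum to zero. In each block, the largest size can be reached from all the others. So each block of $Q$ has $0$ as a simple eigenvalue, with eigenvector given by \eqref{eq:balance}, and its other eigenvalues have negative real part.

Let $U$ be the $r\times(n-1)$ matrix whose rows are the indicator functions of the blocks. Let $V$ be the $(n-1)\times r$ matrix whose columns are the restrictions of $\pi$ to the blocks, extended by zero. Then $UQ=0$, $QV=0$, $UV=\Id$ and $UHV=\overline M$. In the decomposition $\R^{n-1}=\operatorname{range}V\oplus\ker U$,
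\[ H+KQ=\begin{pmatrix}\overline M&H_{12}\\ H_{21}&H_{22}+KQ_2\end{pmatrix}\,, \]
where all eigenvalues of $Q_2$ have negative real part. All these matrices depend continuously on $\va$.

Let $K\to+\infty$ along a sequence, while $\va$ converges in $E$. The eigenvalues of $Q+H/K$ converge to those of the limit of $Q$. Hence $n-1-r$ eigenvalues of $H+KQ$ have real part tending to $-\infty$. Moreover, the Schur complement formula gives
\[ \frac{\det(z-H-KQ)}{\det(z-H_{22}-KQ_2)}=\det\Big(z-\overline M-H_{12}(z-H_{22}-KQ_2)^{-1}H_{21}\Big)\,. \]
On compact subsets of $\mathbb C$, the right-hand side converges uniformly to the characteristic polynomial of the limit of $\overline M$. By Hurwitz's theorem, the remaining $r$ eigenvalues converge to the roots of this polynomial.

Since $E$ is compact, the largest real part of the eigenvalues of the full matrix converges to $\max\{0,\overline\lb\}$ uniformly on $E$. Fix $K$ so that the error is at most $\eps/2$. Finally, add a small positive number to every rate $\tau_i$ and $\beta_{j,k}$. Then {\bf (A1)} holds, and by continuity of the spectrum the error on $E$ is at most $\eps$. \qed

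\end{document}
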